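# When Does Locally Optimal Restarting Converge Precisely Linearly?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lanczos+1 method restarts after $m$ Lanczos steps and keeps the previous Ritz vector. The analysis of Wu, Xue and Stathopoulos assumes, on experimental evidence, that it converges precisely linearly. We decide this question for the unpreconditioned method in exact arithmetic, and the answer changes between $m=1$ and $m=2$. For $m=1$ we find a monotone quantity. It shows that a run whose starting vector involves at least four distinct eigenvalues never terminates and never converges superlinearly. The rate is set by the initial error: for a matrix with $n\ge4$ simple eigenvalues, almost every initial direction and a small initial angle $\theta$, every $n-1$ consecutive steps reduce the eigenvalue error by a factor of exact order $\theta^4$. For each $m\ge2$, every symmetric matrix with at least $m+3$ distinct eigenvalues has starting vectors, arbitrarily close to the wanted eigenvector, whose runs converge superlinearly without terminating. Finally, for $m=1$ and any fixed positive definite preconditioner, a run started below the second eigenvalue terminates, is precisely linear, or is $(n+1)$-step quadratic.

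## 1. Introduction

We consider the computation of the smallest eigenvalue of a real symmetric $n\times n$ matrix $A$ with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Unrestarted Lanczos terminates within $n$ steps, but its storage grows. Locally optimal restarting [9, 16] limits the storage and recovers much of the lost speed by keeping one earlier approximation.

Wu, Xue and Stathopoulos [17] combine this device with a preconditioned inner Krylov iteration in their TRPL+K method. Their proof of asymptotic quasi-optimality assumes that the eigenvalue error is bounded *below*, as well as above, by a geometric sequence. The upper bound is known [7]. For the lower bound they appeal to experiments. It is not obvious, because near the solution the method with one inner step approaches conjugate gradients (CG), which terminates. One might therefore expect superlinear convergence.

In this paper we ask whether the lower bound holds. Without preconditioning, it holds for every nonterminating run when there is one inner step, and we determine exactly which runs terminate (Theorem 6). The method then never recovers from its initial error: close to the solution, the first $n-1$ steps look like a step of a cubically convergent method, but for almost every initial direction each later sweep only repeats the same order of reduction (Theorem 7). With two or more inner steps the lower bound fails (Theorem 11). These three results also cover the exact shift-invert preconditioner. For general preconditioners and one inner step we prove a trichotomy (Theorem 8).

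Section 2 defines the method and reviews related work. Section 3 treats one inner step, and Section 4 treats two or more. Technical proofs are in the Appendix.

## 2. Background and Related Work

### 2.1. The Lanczos+1 method

Let $\rho(x)=x^TAx/x^Tx$, and let $M$ be a fixed symmetric positive definite preconditioner. Write $\mathcal K_j(A,x)=\mathrm{span}\{x,\dots,A^{j-1}x\}$. Given a unit vector $x_0$ and $x_{-1}=0$, put
$$\rho_k=\rho(x_k),\qquad r_k=(A-\rho_kI)x_k,\qquad \delta_k=\rho_k-\rho_{k+1}.$$
The run *terminates* if $r_k=0$, and we then keep $x_k$ fixed. Otherwise $x_{k+1}$ is a unit minimizer of $\rho$ over
$$\mathcal S_k=\mathcal K_{m+1}\big(M(A-\rho_kI),x_k\big)+\mathrm{span}\{x_{k-1}\}.$$
In particular $r_{k+1}\perp\mathcal S_k$.

This is TRPL+K with one retained and one previous Ritz vector. For $m=1$ it is the locally optimal preconditioned CG method of [9]. The assumption in [17] is stated for a variant that forms the retained direction by explicit conjugation. We treat the version above, which is the one used in practice.

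A pencil $(A,B)$ with $B$ positive definite reduces to this setting by congruence. If $M=(A-\sigma I)^{-1}$ with $\sigma<\lambda_1$, the method is equivalent, after a change of variables, to the unpreconditioned method for $-M$. The eigenvalue errors of the two agree up to bounded factors.

**Definition 1.** A run is *precisely linear* if it does not terminate and there are $0<\underline\xi\le\bar\xi<1$ with
$$\underline\xi\,(\rho_k-\lambda_1)\le\rho_{k+1}-\lambda_1\le\bar\xi\,(\rho_k-\lambda_1)\qquad\text{for all }k.$$

### 2.2. Known bounds

Upper bounds for this method are given by Ovtchinnikov [11], Benner and Liang [2], and Shen and Liang [14]. The lower bounds that we know of concern quadratic functions. Akaike [1] and Forsythe [6] showed, by means of a monotone quantity, that steepest descent and restarted CG either terminate at once or converge no faster than linearly. See [4] for recent work on their limiting directions.

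The closest result is due to Powell [13], following an example of Crowder and Wolfe [5]. On a quadratic, CG with an arbitrary first descent direction either terminates or converges only linearly. This does not decide our question, since the Rayleigh quotient is not quadratic and our first direction is the correct one. With periodic restarts, nonlinear CG is $n$-step quadratic [3].

Three of our tools have classical origins. Lemma 4 uses the recurrence for the loss of orthogonality of Lanczos vectors [12, 15]. The quantities in Lemma 5 are modelled on the integrals of the discrete Neumann system [10]. Lemma 10 follows Irwin's proof of the stable manifold theorem [8].

## 3. Convergence Analysis with One Inner Step

Throughout this section $m=1$. The letters $c,C$ denote positive constants independent of $k$, and $a\asymp b$ means $cb\le a\le Cb$.

### 3.1. Preliminaries

Put $L=\lambda_n-\lambda_1$. The Ritz values $\mu_1\le\mu_2$ on $\mathrm{span}\{x_k,r_k\}$ satisfy $(\rho_k-\mu_1)(\mu_2-\rho_k)=\|r_k\|^2$. Hence, for $M=I$,
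$$\|r_k\|^2\le L\delta_k. \tag{3.1}$$
For general $M$, a short step along $-Mr_k$ gives $\|r_k\|^2\le C\delta_k$. If $\rho_0<\lambda_2$, Temple's inequality $\|r_k\|^2\ge(\rho_k-\lambda_1)(\lambda_2-\rho_k)$ then yields
$$\|r_k\|^2\asymp\delta_k\asymp\rho_k-\lambda_1. \tag{3.2}$$
This includes the upper bound of Definition 1.

Let $M=I$ and $r_0,\dots,r_k\ne0$. The vector $x_k$ minimizes $\rho$ over $\mathrm{span}\{x_k,x_{k-1}\}$, and $\delta_k>0$. So, with a suitable choice of the sign of $x_{k+1}$,
$$x_{k+1}=\alpha_kx_k-\beta_kx_{k-1}-\tau_kr_k,\qquad \tau_k>0,\quad\beta_0=0. \tag{3.3}$$
We use repeatedly that
$$r_{k+1}\perp x_{k+1},\ x_k,\ x_{k-1},\ r_k. \tag{3.4}$$
Define
$$\gamma_k=x_k^Tx_{k+1},\qquad h_k=x_{k-1}^Tx_{k+1},\qquad \kappa_k=r_{k-1}^Tr_{k+1}.$$

### 3.2. Preliminary results

**Lemma 2.** *Let $M=I$ and $r_0,\dots,r_k\ne0$. Then $\tau_k\|r_k\|^2=\gamma_k\delta_k$ and $0<\gamma_k<1$. For $k\ge1$,*
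$$\beta_k\delta_{k-1}=h_k\delta_k,\qquad 0<h_k\le\gamma_k\le\alpha_k.$$

*Proof.* By (3.3) and (3.4), $-\tau_k\|r_k\|^2=r_k^Tx_{k+1}=-\gamma_k\delta_k$. Hence $\gamma_k>0$, and $\gamma_k<1$ because $\delta_k>0$. Multiplying (3.3) by $x_{k-1}^T(A-\rho_kI)$ gives $-h_k\delta_k=-\beta_k\delta_{k-1}$. Multiplying it by $x_{k-1}^T$ and by $x_k^T$ gives
$$h_k=\alpha_k\gamma_{k-1}-\beta_k,\qquad \gamma_k=\alpha_k-\beta_k\gamma_{k-1}.$$
Thus $\gamma_k\gamma_{k-1}=h_k+\beta_k(1-\gamma_{k-1}^2)$. Since $h_k$ and $\beta_k$ have the same sign, both are positive, and the inequalities follow. ∎

The next identity is exact and needs no assumption on the accuracy of $x_0$.

**Lemma 3.** *Let $M=I$, $k\ge2$ and $r_0,\dots,r_k\ne0$. Then $\kappa_1=0$ and*
$$\tau_{k-1}\kappa_k=\beta_{k-1}\tau_k\,\kappa_{k-1}+\alpha_k\beta_{k-1}^2\delta_k(1-\gamma_{k-2}^2). \tag{3.5}$$

*Proof.* Since $r_0\in\mathrm{span}\{x_0,x_1\}$, we have $\kappa_1=0$. Put $D=x_{k-2}^Tr_{k+1}$. Multiplying (3.3) at index $k-1$ by $r_{k+1}^T$ gives $\tau_{k-1}\kappa_k=-\beta_{k-1}D$. Multiplying (3.3) by $x_{k-2}^T(A-\rho_kI)$ gives
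$$D-\delta_k\,x_{k-2}^Tx_{k+1}=-\beta_k\delta_{k-1}\gamma_{k-2}-\tau_k\kappa_{k-1}.$$
By Lemma 2 this reads $D=\delta_k\,y^Tx_{k+1}-\tau_k\kappa_{k-1}$, where $y=x_{k-2}-\gamma_{k-2}x_{k-1}$. The vector $y$ is orthogonal to $x_{k-1}$, $r_{k-1}$ and $r_k$. Two applications of (3.3) therefore give
$$y^Tx_{k+1}=\alpha_k\,y^Tx_k=-\alpha_k\beta_{k-1}(1-\gamma_{k-2}^2).$$
Substitution proves (3.5). ∎

The next two lemmas concern a Lanczos recurrence that continues beyond the dimension of the space. Let $H$ be a symmetric $d\times d$ matrix, and suppose that
$$Hq_k=a_kq_{k+1}+b_kq_k+a_{k-1}q_{k-1}+f_k\qquad(k\ge0,\ a_{-1}=0). \tag{3.6}$$
We assume $0<a_k\le C$ and $|b_k|\le C$, and that $N_k=\|q_k\|^2$ lies in $[\frac12,2]$. Put
$$g_k=q_k^Tq_{k+1},\qquad \Pi_k=a_ka_{k+1}\cdots a_{k+d-1}.$$
The constants in the two lemmas depend only on $H$ and on the constants in their hypotheses.

**Lemma 4.** *Suppose that $\|f_k\|$, $|g_k|$ and $|N_{k+1}-N_k|$ are at most $\epsilon_k$, where $\epsilon_{k+1}\le\sigma\epsilon_k$ and $\sigma<1$. Then $\Pi_k\le C\epsilon_0$ for all $k$. Moreover, either $\inf_ka_k>0$, or $\Pi_k\le C\epsilon_k$ for all $k$.*

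**Lemma 5.** *Let $f_k=0$, and let $H$ be diagonal with distinct entries $\lambda_i$. Define*
$$w_{k,i}=N_ka_kq_{k,i}q_{k+1,i}-a_k^2\sum_{j\ne i}\frac{(q_{k+1,i}q_{k,j}-q_{k,i}q_{k+1,j})^2}{\lambda_i-\lambda_j},\qquad w_{-1,i}=0.$$
*Then*
$$w_{k,i}-w_{k-1,i}=(N_k-N_{k-1})a_{k-1}q_{k-1,i}q_{k,i}+(a_kg_k-a_{k-1}g_{k-1})q_{k,i}^2. \tag{3.7}$$
*For every $k$ there are $i$ and $l\in[k,k+d-1]$ with $|w_{l,i}|\le C\Pi_k$.*

### 3.3. Main theorems

The *grade* of $x_0$ is the number of distinct eigenvalues whose eigenspaces are not orthogonal to $x_0$. For $M=I$ we have $\mathcal S_0=\mathcal K_2(A,x_0)$ and $\mathcal S_1=\mathcal K_3(A,x_0)$. So a run of grade at most three terminates by step two, while grade at least four gives $r_0,r_1,r_2\ne0$.

**Theorem 6.** *Let $m=1$ and $M=I$, and let $x_0$ have grade at least four. Then the run never terminates. With $\rho_\infty=\lim\rho_k$,*
$$\rho_{k+2}-\rho_\infty\ge\xi\,(\rho_k-\rho_\infty)\quad(k\ge1),\qquad \xi=\Big(\frac{\kappa_2}{\tau_2\delta_1L^2}\prod_{j\ge2}h_j\Big)^2>0.$$
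*In particular, if $\rho_0<\lambda_2$, the run is precisely linear.*

*Proof.* If $r_0,\dots,r_k\neq0$ with $k\ge2$, Lemmas 2 and 3 give $\kappa_k>0$ by induction. Hence $r_{k+1}\ne0$, and the run never terminates.

Put $K_k=\kappa_k/(\tau_k\delta_{k-1})$. Dividing (3.5) by $\tau_{k-1}\tau_k\delta_{k-1}$ gives $K_k>h_{k-1}K_{k-1}$. Thus
$$\frac{K_k}{h_1\cdots h_{k-1}}\quad\text{is strictly increasing.} \tag{3.8}$$

Next we show that $\prod h_j>0$. By (3.1), $\sum\|r_k\|^2<\infty$. So $\rho_\infty$ is an eigenvalue of $A$ on the invariant subspace generated by $x_0$, where all eigenvalues are simple. If $v$ is its eigenvector, then $\sin\angle(x_k,v)\le C\|r_k\|$ for large $k$. Therefore $\sum(1-h_k^2)<\infty$, and the product is positive.

Finally, (3.1) and Lemma 2 give $\tau_k\ge\gamma_k/L\ge h_k/L$. For $k\ge2$ it follows that
$$L\sqrt{\delta_{k-1}\delta_{k+1}}\ \ge\ \kappa_k\ =\ K_k\tau_k\delta_{k-1}\ \ge\ \frac{K_2h_2\cdots h_k}{L}\,\delta_{k-1}.$$
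Hence $\delta_{k+1}\ge\xi\delta_{k-1}$, and summation gives the bound. The last assertion follows from (3.2) and $\rho_{k+1}\ge\rho_{k+2}$. ∎

**Remark.** The proof shows that $r_k$ is not orthogonal to $x_{k-3}$. So for $k\ge3$ the iterate $x_k$ never minimizes $\rho$ over $\mathrm{span}\{x_0,\dots,x_k\}$, the benchmark of [17]. The defect created at each step has one sign, and later steps cannot cancel it.

We now determine how the rate depends on the start.

**Theorem 7.** *Let $m=1$ and $M=I$, and let $A$ have $n\ge4$ simple eigenvalues. Let $x_0=v_1\cos\theta+f\sin\theta$, where $v_1$ is the lowest unit eigenvector and $f\perp v_1$ is a unit vector.*

1. *There are $C,\theta_*>0$, depending only on $A$, such that for $0<\theta\le\theta_*$ and all $k\ge0$,*
$$\rho_{k+n-1}-\lambda_1\le C\theta^4(\rho_k-\lambda_1).$$
2. *For almost every $f$ there is $c>0$ such that, for all sufficiently small $\theta>0$ and all $k\ge0$,*
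$$\rho_{k+n-1}-\lambda_1\ge c\,\theta^4(\rho_k-\lambda_1).$$

*Proof.* Take $A$ diagonal with $\lambda_1=0$, and put $d=n-1$. Part 1 is trivial if the grade is at most three, so we assume that the run does not terminate.

*Step 1: an exact Lanczos recurrence.* Define
$$H_k=h_1\cdots h_k,\qquad \nu_k^2=\frac{H_k\delta_k}{\tau_k},\qquad q_k=(-1)^k\frac{Ax_k}{\nu_k},\qquad a_k=\frac{\nu_{k+1}}{\tau_k\nu_k}.$$
The $q_k$ lie in $v_1^\perp\cong\mathbb R^d$. Lemma 2 gives $\tau_k\nu_k^2=\beta_k\tau_{k-1}\nu_{k-1}^2$. Applying $A$ to (3.3) therefore yields (3.6) with $H=A|_{v_1^\perp}$, $f_k=0$ and $b_k=\rho_k+\alpha_k/\tau_k$. By (3.4), $x_k^TA^2x_{k+1}=\gamma_k\rho_{k+1}^2$. Hence
$$N_k=\frac{\gamma_k}{H_k}\Big(1+\frac{\rho_k^2}{\|r_k\|^2}\Big),\qquad g_k=-\frac{\gamma_k\rho_{k+1}^2}{\nu_k\nu_{k+1}}.$$

For small $\theta$, (3.2) holds uniformly in $f$, and $\rho_k$ decreases geometrically. Both $1-\gamma_k$ and $1-h_{k+1}$ are $O(\rho_k)$. Consequently $\tau_k\asymp1$, $\nu_k^2\asymp\rho_k$, $b_k=O(1)$, $N_k=1+O(\rho_0)$, and
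$$a_k^2\asymp\frac{\rho_{k+1}}{\rho_k},\qquad N_{k+1}-N_k=O(\rho_k),\qquad g_k=O(\rho_{k+1}). \tag{3.9}$$
In particular $\Pi_k^2\asymp\rho_{k+d}/\rho_k$. Lemma 4 with $\epsilon_k=C\rho_k$ proves part 1.

*Step 2: the quantities $w_{k,i}$ freeze.* By (3.7) and (3.9), $|w_{k,i}-w_{k-1,i}|\le C\sqrt{\rho_{k-1}\rho_k}$ for $k\ge1$. Hence, uniformly in $f$,
$$|w_{k,i}-w_{j,i}|\le C\sqrt{\rho_0\rho_{j+1}}\qquad(k\ge j). \tag{3.10}$$

Suppose that $f$ has at least $j+1$ nonzero coordinates. We claim that $x_0,\dots,x_{j+1}$ are analytic in $(\theta,f)$ near $\theta=0$, with
$$x_k=v_1+\theta e_k+O(\theta^2),$$
where $e_k$ are the CG errors for $H$ started from $e_0=f$. Indeed, for $k\le j$ the basis $x_k$, $r_k/\theta$, $(x_k-x_{k-1})/\theta$ of $\mathcal S_k$ is analytic by induction (omit the last vector if $k=0$). It is orthogonal and nonzero at $\theta=0$, where the lowest Ritz value is simple. To first order, the condition $r_{k+1}\perp\mathcal S_k$ is the CG step.

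The increments (3.7) for $k\le j$ are thus analytic and $O(\theta^2)$. So
$$\omega_{j,i}(f)=\lim_{\theta\to0}w_{j,i}/\theta^2$$
exists and is analytic in $f$.

*Step 3: the frozen values are almost never zero.* Fix $i$. First let $f^*$ have exactly three nonzero coordinates, one of them the $i$th. Then $e_3=0$, so $a_2\to0$. Equation (3.5) with $k=2$ gives $\kappa_2\asymp\theta^4$. Hence $\|r_3\|\ge c\theta^3$ and $a_2\ge c\theta^2$.

The vector $q_2$ tends to $\hat q=Ae_2/\|Ae_2\|$. This is the last Lanczos vector in a three-dimensional space, so its three coordinates are nonzero. By (3.4), every limit point $\tilde q$ of $q_3$ is a unit vector orthogonal to $Ae_2$ and $e_2$. The three numbers $z_l=\hat q_l\tilde q_l$ therefore satisfy
$$\textstyle\sum z_l=\sum z_l/\lambda_l=0.$$
They are not all zero, so none is zero. Since $w_{2,i}=N_2a_2q_{2,i}q_{3,i}+O(a_2^2)$, we obtain $\omega_{2,i}(f^*)\ne0$.

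For $f$ with no zero coordinate, (3.10) gives $|\omega_{d-1,i}(f)-\omega_{2,i}(f)|\le C\|e_3(f)\|$. Every open orthant of the sphere has such a vector $f^*$ in its closure. Letting $f\to f^*$ shows that $\omega_{d-1,i}$ does not vanish identically on the orthant. By analyticity, all $\omega_{d-1,i}(f)$ are nonzero for almost every $f$.

*Step 4: conclusion.* Fix such an $f$. Part 1 gives $\rho_d=O(\theta^6)$. By (3.10), $|w_{l,i}|\ge c\theta^2$ for all $i$ and all $l\ge d-1$. Lemma 5 now gives $\Pi_k\ge c\theta^2$ for $k\ge d-1$. The numbers $a_0,\dots,a_{d-2}$ stay away from zero as $\theta\to0$, so $\Pi_k\ge c\Pi_{d-1}$ for smaller $k$. ∎

**Remark.** For the directions in part 2, both the upper and the lower limit of $(\rho_k-\lambda_1)^{1/k}$ have exact order $\theta^{4/(n-1)}$. In particular, the constant $\underline\xi$ of Definition 1 cannot be independent of the starting vector. By part 1, discarding the previous vector once every $n-1$ steps makes the local convergence cubic per sweep.

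With a general preconditioner we do not have the sign structure of (3.5), but Lemma 4 still leaves a gap between the possible speeds.

**Theorem 8.** *Let $m=1$, let $M$ be symmetric positive definite, and let $\lambda_1<\rho_0<\lambda_2$. Then the run terminates, or is precisely linear, or satisfies*
$$\rho_{k+n+1}-\lambda_1\le C(\rho_k-\lambda_1)^2\qquad\text{for all }k.$$

The proof is in the Appendix.

**Remark.** Theorem 6 cannot hold for every preconditioner. For $M=(A-\lambda_1I+v_1v_1^T)^{-1}$, the space $\mathcal S_k$ contains a vector $v_1+O(\|r_k\|^3)$, which excludes precisely linear convergence. We have not decided whether a nonterminating run can satisfy the third alternative of Theorem 8.

## 4. Superlinear Convergence with Two or More Inner Steps

In this section $m\ge2$ and $M=I$. Until Theorem 11 we take $n=m+3$ and
$$A=\mathrm{diag}(\lambda_1,\dots,\lambda_n),\qquad 0=\lambda_1<\dots<\lambda_n.$$
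Let $\chi$ be the monic characteristic polynomial of $A$. The search spaces will be hyperplanes, which makes a cycle explicit. We construct runs whose even and odd errors concentrate on two disjoint pairs of eigenvectors.

### 4.1. One cycle

A vector $z$ satisfies $\sum_iz_i\lambda_i^j=0$ for $0\le j\le m$ exactly when $z_i=\ell(\lambda_i)/\chi'(\lambda_i)$ with $\deg\ell\le1$. Since $r_{k+1}\perp\mathcal K_{m+1}(A,x_k)$, there is such a polynomial $\ell_k$ with
$$(\lambda_i-\rho_{k+1})\,x_{k,i}\,x_{k+1,i}\,\chi'(\lambda_i)=\ell_k(\lambda_i),\qquad 1\le i\le n. \tag{4.1}$$

**Lemma 9.** *Suppose that $\ell_k$ has no zero on the spectrum and that $0<\rho_{k+1}<\lambda_2$. Put*
$$Q=\frac{(\lambda_2-\rho_{k+1})^2\chi'(\lambda_2)^2\,x_{k,2}^2\,x_{k+1,2}^2}{\chi'(0)^2\,\ell_k(\lambda_2)^2\sum_{i\ge2}(\lambda_i-\rho_{k+1})x_{k+1,i}^2}.$$
*For $\deg\ell\le1$ write $\phi_i=\ell(\lambda_i)/\ell_k(\lambda_i)$. Suppose that the equation*
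$$\sum_{i\ge2}\phi_i(\lambda_i-\rho_{k+1})x_{k,i}^2=\ell_k(0)\,\ell(0)\,Q \tag{4.2}$$
*determines $\ell$ up to a factor, and that this $\ell$ has no zero on the spectrum. Then $\ell_{k+1}\propto\ell$, the value $\rho_{k+2}$ is the unique root in $(0,\lambda_2)$ of*
$$\rho_{k+2}\sum_{i\ge2}\frac{\phi_i^2(\lambda_i-\rho_{k+1})^2x_{k,i}^2}{\lambda_i-\rho_{k+2}}=\rho_{k+1}\,\ell(0)^2Q, \tag{4.3}$$
*and*
$$x_{k+2,i}\propto\phi_i\,\frac{\lambda_i-\rho_{k+1}}{\lambda_i-\rho_{k+2}}\,x_{k,i}. \tag{4.4}$$

*Proof.* Square (4.1) for $i=1$ and $i=2$, divide, and use $\rho_{k+1}x_{k+1,1}^2=\sum_{i\ge2}(\lambda_i-\rho_{k+1})x_{k+1,i}^2$. This gives $\rho_{k+1}x_{k,1}^2=\ell_k(0)^2Q$.

The vectors orthogonal to $\mathcal K_{m+1}(A,x_{k+1})$ have entries
$$z_i=\frac{\ell(\lambda_i)}{\chi'(\lambda_i)x_{k+1,i}}=\phi_i(\lambda_i-\rho_{k+1})x_{k,i}.$$
The condition $z\perp x_k$ is (4.2), so $\mathcal S_{k+1}=z^\perp$. No entry of $z$ vanishes. Hence the lowest Ritz value on $z^\perp$ is the root in $(0,\lambda_2)$ of $\sum z_i^2/(\lambda_i-\rho)=0$, with Ritz vector $(A-\rho I)^{-1}z$. These statements are (4.3) and (4.4). ∎

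### 4.2. Periodic states

We use the following notation, which depends on the parity of $k$.

| | $k$ even | $k$ odd |
|---|---|---|
| leading pair $(i,j)$ | $(3,4)$ | $(2,n)$ |
| arc $\mathcal I_k\subset\mathbb R\cup\{\infty\}$ | $(\lambda_3,\lambda_4)$ | complement of $[\lambda_2,\lambda_n]$ |
| entries of the vector $y_k$ | $x_{k,2}^2/x_{k,3}^2$ and $x_{k,l}^2/x_{k,4}^2$, $l\ge5$ | $x_{k,3}^2/x_{k,2}^2$ and $x_{k,l}^2/x_{k,n}^2$, $4\le l<n$ |

Let $c_k$ be the zero of $\ell_k$, with $c_k=\infty$ if $\ell_k$ is constant. We consider $c_k\in\mathcal I_k$, and put
$$\mu_k(c)=\frac{\lambda_j-c}{\lambda_i-c},\qquad t_k=\log|\mu_k(c_k)|,\qquad u_k=\log\frac{\lambda_ix_{k,i}^2}{\lambda_jx_{k,j}^2}.$$
The function $\log|\mu_k|$ maps $\mathcal I_k$ bijectively onto $\mathbb R$. The sign of $\mu_k$ on the closure of $\mathcal I_{k+1}$ is opposite to its sign on $\mathcal I_k$. Define $\psi_k$ by
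$$\psi_k\big(\log|\mu_{k+1}(c)|\big)=\log|\mu_k(c)|,\qquad c\in\mathcal I_{k+1}.$$
Each $\psi_k(t)$ is the logarithm of a Möbius function of $e^t$ with positive coefficients. So $\psi_k$ is bounded, and $0<|\psi_k'|\le\varkappa$ for some $\varkappa<1$.

Equations (4.2)–(4.4) define a map
$$(t_k,u_k,u_{k+1},y_k,y_{k+1},\rho_{k+1})\ \longmapsto\ (t_{k+1},u_{k+1},u_{k+2},y_{k+1},y_{k+2},\rho_{k+2}).$$
We treat these variables as independent and allow the $y$'s and $\rho$'s to have either sign. No equation divides by $\ell_k(0)$. If the leading pairs are scaled to have size one, then $Q=O(|y_k|+|y_{k+1}|)$.

When $y_k=y_{k+1}=0$, the equations reduce to $\rho_{k+2}=0$, $y_{k+2}=0$, and
$$u_{k+2}=-u_k,\qquad \psi_k(t_{k+1})=t_k+u_k+\log\frac{\mu_k(0)}{\mu_k(\rho_{k+1})}. \tag{4.5}$$
Given $(u_0,u_1)$, the backward recurrence $t_k=\psi_k(t_{k+1})-u_k$ is a contraction. It has a unique bounded solution $t_k^*(u_0,u_1)$, which is analytic in $(u_0,u_1)$ and has period four.

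Thus the four-step map $G$ has a two-dimensional manifold $\mathcal N$ of fixed points, on which the $y$'s and $\rho$ vanish. By the implicit function theorem $G$ is analytic near $\mathcal N$. Its derivative at a point of $\mathcal N$ is block triangular, with these eigenvalues:

- The $t$-axis is an eigendirection, with eigenvalue of modulus at least $\varkappa^{-4}>1$.
- The variables $u_0,u_1$ contribute the eigenvalue $1$ twice, and $\rho$ contributes $0$.
- The $y$'s contribute eigenvalues in $(0,1)$. Indeed, $|\ell_{k+1}/\ell_k|$ increases strictly along each of the two arcs from $c_{k+1}$ to $c_k$. On each of $[\lambda_2,\lambda_3]$ and $[\lambda_4,\lambda_n]$ it is therefore largest at the endpoint that belongs to the leading pair for $k$. By (4.4), each entry of $y_{k+2}$ is then the corresponding entry of $y_k$ times a factor less than one.

**Lemma 10.** *Let $G$ be real analytic near $p$, and let $\mathcal N\ni p$ be an analytic manifold of fixed points. Suppose that the space splits into $DG(p)$-invariant subspaces $E^s\oplus T_p\mathcal N\oplus E^u$, with spectrum strictly inside the unit circle on $E^s$ and strictly outside on $E^u$. Then there is an analytic manifold $\mathcal W\ni p$, tangent to $E^s\oplus T_p\mathcal N$, whose orbits converge geometrically to points of $\mathcal N$. These orbits depend continuously on their initial points, uniformly in time.*

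### 4.3. Main theorem

**Theorem 11.** *Let $m\ge2$ and $M=I$. Let $A$ be any symmetric matrix with at least $m+3$ distinct eigenvalues, and let $v_1$ be a unit eigenvector for $\lambda_1$. Every neighborhood of $v_1$ contains a starting vector whose run does not terminate and satisfies, for some $C$ and some $\sigma<1$,*
$$0<\rho_{k+1}-\lambda_1\le C\sigma^k(\rho_k-\lambda_1)\qquad\text{for all }k.$$

*Proof.* By a shift and restriction to an invariant subspace containing $v_1$, we may work in the setting above. Put $\zeta_0=\log\mu_1(0)$. For odd $k$, the condition $c_k=0$ is $t_k=\zeta_0$. We must reach $\mathcal W$ from an actual starting vector while avoiding this value.

*Step 1: a fixed point.* Take $(u_0,u_1)=(0,s)$. Then
$$t_1^*(s)=\psi_1(t_2^*)-s,\qquad t_3^*(s)=\psi_1(t_0^*)+s.$$
These functions are analytic, and $\psi_1$ is bounded. So neither is constant, and $t_3^*-\zeta_0$ changes sign at some $s^*$.

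Apply Lemma 10 at the corresponding fixed point. Since $E^u$ is the $t$-axis, $\mathcal W$ is a graph that expresses $t_0$ analytically in terms of the other variables. Write $\zeta=\log\mu_1(\rho_1)$, so that $\rho_1$ and $\zeta-\zeta_0$ have the same sign. Where $y_0=y_1=0$, (4.5) and the uniqueness of bounded solutions show that this graph is
$$t_0=t_0^*(u_0,u_1)+\psi_0(\zeta)-\psi_0(\zeta_0). \tag{4.6}$$

*Step 2: starting vectors.* Let $c_0\in(\lambda_3,\lambda_4)$, $\rho_1\in(0,\lambda_2)$ and $\varsigma>0$. For small $\eta>0$ define
$$P(\lambda)=(\lambda-\lambda_3+\varsigma\eta^2)(\lambda-\lambda_4-\eta^2)\prod_{l=5}^{n-1}(\lambda-\lambda_l-\eta),$$
$$x_{0,i}^2\propto\frac{\lambda_i-c_0}{(\lambda_i-\rho_1)P(\lambda_i)\chi'(\lambda_i)}. \tag{4.7}$$
The polynomial $(\lambda-c_0)(\lambda-\rho_1)P$ has one zero in each gap of the spectrum, so the right side of (4.7) is positive. Also $\deg P=m$, and $(A-\rho_1I)P(A)x_0\perp\mathcal K_{m+1}(A,x_0)$. The Ritz values on $\mathcal S_0$ are therefore $\rho_1$ and the zeros of $P$. Hence $\rho_1$ is the first Rayleigh quotient produced by the method, $x_1\propto P(A)x_0$, and $\ell_0\propto\lambda-c_0$.

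The resulting state extends analytically to $\eta=0$ and to $\rho_1\le0$ near zero. At $\eta=0$ we have $y_0=y_1=0$, and we choose $\varsigma=\varsigma(c_0,\rho_1)$ so that $u_0=0$ there. Also, at $\eta=0$,
$$e^{u_1}=\frac{(c_0-\lambda_2)(\lambda_n-\rho_1)}{(\lambda_n-c_0)(\lambda_2-\rho_1)},\qquad\text{that is,}\qquad \zeta=u_1+\psi_1(t_0). \tag{4.8}$$

*Step 3: reaching $\mathcal W$.* We require that $u_1=s$ and that the state lie on $\mathcal W$, and we solve for $(t_0,\zeta)$. At $\eta=0$ these equations are (4.6) and (4.8). They have the solution $(t_0^*,\zeta_0)$ at $s=s^*$, with Jacobian $1-\psi_0'\psi_1'\ne0$. Thus the solution is analytic in $(s,\eta)$ near $(s^*,0)$.

At $\eta=0$,
$$|\zeta-t_3^*|=|\psi_1(t_0)-\psi_1(t_0^*)|\le\varkappa^2|\zeta-\zeta_0|.$$
So $\rho_1$ has the sign of $t_3^*-\zeta_0$. Choose a small closed interval $E$ around $s^*$ at whose endpoints $t_3^*-\zeta_0$ has opposite signs and $t_1^*\ne\zeta_0$.

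Now fix a sufficiently small $\eta>0$. Then $\rho_1(s)$ still changes sign on $E$. By the uniform continuity in Lemma 10, the orbit belonging to an endpoint of $E$ has $t_k\ne\zeta_0$ for every odd $k$.

*Step 4: avoiding termination.* For each odd $k$, the function $t_k(s)-\zeta_0$ is analytic on $E$ and not identically zero. So only countably many $s\in E$ give $c_k=0$ for some $k$. On the other hand, $\rho_1(s)$ takes every sufficiently small positive value. We can therefore choose $s$ with $\rho_1>0$ arbitrarily small and $c_k\ne0$ for all $k$.

No $\ell_k$ then vanishes on the spectrum. By Lemma 9 and induction, the orbit describes the actual run from $x_0$, and $\rho_k>0$ for all $k$. Equation (4.3) gives
$$\rho_{k+2}/\rho_{k+1}\le C(|y_k|+|y_{k+1}|),$$
and the right side decreases geometrically on $\mathcal W$. Finally, (4.7) shows that $x_0\to v_1$ as $\rho_1\downarrow0$ with $\eta$ fixed. ∎

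**Remark.** The number $m+3$ is sharp. A run of grade at most $m+1$ terminates in one cycle. If the grade is $m+2$, then $x_1$ also has grade $m+2$. Moreover $x_0\notin\mathcal K_{m+1}(A,x_1)$, since $x_0=p(A)x_1$ with $\deg p\le m$ would give $\delta_0=x_0^Tp(A)r_1=0$. So $\mathcal S_1$ is the whole invariant subspace, and the second cycle terminates.

## 5. Conclusions and future work

Without preconditioning, or with exact shift-invert, precisely linear convergence is a theorem for one inner step, apart from starting vectors of grade at most three. Its cause is the monotone quantity (3.8), and near the solution its rate is governed by the initial error. For every larger number of inner steps, nonterminating superlinear runs start arbitrarily close to the solution.

The starting vectors constructed in Theorem 11 are exceptional, so they do not conflict with the experiments in [17]. It remains open whether almost every start gives a geometric lower bound when $m\ge2$, or when a generic preconditioner is used.

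## Appendix A

**Proof of Lemma 4.** For $j<k$ put $Z_{jk}=a_j\cdots a_{k-1}\,q_j^Tq_k$. Put also $Z_{jj}=N_j-\lim_lN_l$ and $Z_{-1,k}=0$. The symmetry of $q_j^THq_k$ gives, for $1\le k-j\le d$,
$$Z_{j,k+1}+b_kZ_{jk}+a_{k-1}^2Z_{j,k-1}=Z_{j-1,k}+b_jZ_{jk}+a_j^2Z_{j+1,k}+O(\epsilon_j). \tag{A.1}$$

Let $\pi_{jk}$ be the monic characteristic polynomial of the tridiagonal matrix with diagonal $b_{j+1},\dots,b_{k-1}$ and off-diagonal $a_{j+1},\dots,a_{k-2}$. Set $\pi_{j,j+1}=1$ and $\pi_{jj}=0$. Expansion along the last and first rows shows that $\pi_{jk}$ satisfies (A.1) exactly for $j\ge1$, both sides being $\lambda\pi_{jk}$. So does each coefficient $\pi_{jk}^{(s)}$ of $\lambda^s$.

We claim that there are constants $c_s=O(\epsilon_0)$ such that
$$Z_{j,j+l}=\sum_{s<l}c_s\,\pi_{j,j+l}^{(s)}+O(\epsilon_j),\qquad 0\le l\le d. \tag{A.2}$$
This holds for $l\le1$ with $c_0=0$. Assume it up to $l$, and put $Y=Z-\sum_{s<l}c_s\pi^{(s)}$. Equation (A.1) gives
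$$Y_{j,j+l+1}-Y_{j-1,j+l}=O(\epsilon_j)\qquad(j\ge1).$$
Hence $Y_{j,j+l+1}=c_l+O(\epsilon_j)$ for some constant $c_l$. Equation (A.1) at $j=0$ gives $Z_{0,l+1}=O(\epsilon_0)$, so $c_l=O(\epsilon_0)$. Since $\pi_{j,j+l+1}^{(l)}=1$, the claim follows.

The Gram matrix of $q_k,\dots,q_{k+d}$ is singular. So $|q_j^Tq_l|\ge1/(2d)$ for some $k\le j<l\le k+d$, and thus $\Pi_k\le C|Z_{jl}|$. By (A.2), $\Pi_k\le C\epsilon_0$. If all $c_s$ vanish, the same argument gives $\Pi_k\le C\epsilon_k$. Otherwise let $c_s$ be the first nonzero constant. Then $Z_{j,j+s+1}\to c_s\ne0$, which forces $\inf a_j>0$. ∎

**Proof of Lemma 5.** Put $\Lambda_k^{ij}=a_k(q_{k+1,i}q_{k,j}-q_{k,i}q_{k+1,j})$. By (3.6),
$$\Lambda_k^{ij}-\Lambda_{k-1}^{ij}=(\lambda_i-\lambda_j)q_{k,i}q_{k,j}.$$
So the increment of $\sum_{j\ne i}(\Lambda_k^{ij})^2/(\lambda_i-\lambda_j)$ equals
$$q_{k,i}\sum_jq_{k,j}(\Lambda_k^{ij}+\Lambda_{k-1}^{ij})=q_{k,i}\big[a_k(N_kq_{k+1,i}-g_kq_{k,i})+a_{k-1}(g_{k-1}q_{k,i}-N_kq_{k-1,i})\big].$$
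This proves (3.7).

For the second assertion we may assume $\Pi_k<1$, since the $w_{l,i}$ are b\ounded. Let $T$ be the tridiagonal matrix of (3.6) on the indices $k+1,\dots,k+d-1$. Its characteristic polynomial $\pi$ is monic of degree $d-1$. Hence
$$\sum_i\frac{\pi(\lambda_i)}{\prod_{j\ne i}(\lambda_i-\lambda_j)}=1,$$
and $|\pi(\lambda_i)|\ge c$ for some $i$.

For this $i$, the numbers $q_{l,i}$ with $k<l<k+d$ solve a system with matrix $\lambda_iI-T$. Its right side has $a_kq_{k,i}$ in the first position and $a_{k+d-1}q_{k+d,i}$ in the last. Cramer's rule gives
$$|q_{l,i}|\le C(P_l+R_l),\qquad P_l=a_k\cdots a_{l-1},\quad R_l=a_l\cdots a_{k+d-1}.$$
This bound also holds for $l=k$ and $l=k+d$.

We have $P_lR_l=\Pi_k$, $P_k>R_k$ and $P_{k+d}<R_{k+d}$. Choose $l$ with $P_l\ge R_l$ and $P_{l+1}\le R_{l+1}$. Then $|q_{l,i}|\le CP_l$ and $|q_{l+1,i}|\le CR_{l+1}$. Therefore
$$|w_{l,i}|\le C\big(a_l|q_{l,i}q_{l+1,i}|+a_l^2q_{l,i}^2+a_l^2q_{l+1,i}^2\big)\le C(\Pi_k+P_{l+1}^2+R_l^2)\le3C\Pi_k.\ ∎$$

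**Proof of Theorem 8.** Assume that the run does not terminate, and shift so that $\lambda_1=0$. Rescale the iterates so that $v_1^Tx_k=1$. Put $t_k=\sqrt{\rho_k}$ and $s_k=x_{k+1}-x_k$. Then $x_k=v_1+O(t_k)$ and $\|r_k\|\asymp t_k$. Since $s_k\in\mathcal S_k\cap v_1^\perp$,
$$s_k=\beta_ks_{k-1}-\tau_kp_k,\qquad p_k=Mr_k-(v_1^TMr_k)x_k, \tag{A.3}$$
for some scalars $\beta_k,\tau_k$.

Write $\|r\|_M^2=r^TMr$ and
$$\Delta_k=-r_k^Ts_k=\tau_k\|r_k\|_M^2=\delta_k\,x_k^Tx_{k+1}.$$
For large $k$, (3.2) gives $\Delta_k\asymp t_k^2$. Hence $\tau_k\asymp1$, $\|s_k\|\asymp t_k$ and $|\beta_k|\le Ct_k/t_{k-1}$. Also
$$As_k=r_{k+1}-r_k+O(t_k^2),\qquad Ap_k=AMr_k+O(t_k^2).$$

Multiply (A.3) by $s_{k-1}^TA$, and use $s_{k-1}\perp r_k,r_{k+1}$ and $r_k^TMr_{k-1}=0$. This gives $\beta_k\Delta_{k-1}=\Delta_k+O(t_kt_{k-1}^2)$, so $\beta_k=\Delta_k/\Delta_{k-1}+O(t_k)$. Applying $A$ to (A.3) now gives
$$\tau_kAMr_k=-r_{k+1}+(1+\beta_k)r_k-\frac{\Delta_k}{\Delta_{k-1}}r_{k-1}+O(t_kt_{k-1}).$$

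For large $k$ this is (3.6) in dimension $d=n$, with
$$H=M^{1/2}AM^{1/2},\qquad q_k=(-1)^k\frac{M^{1/2}r_k}{\|r_k\|_M},\qquad a_k=\frac{\|r_{k+1}\|_M}{\tau_k\|r_k\|_M}\asymp\frac{t_{k+1}}{t_k}.$$
Here $N_k=1$, $g_k=0$ and $\|f_k\|\le Ct_{k-1}$. Start Lemma 4 at a large index, absorbing the first backward term into $f$. Either $\inf a_k>0$, and the run is precisely linear, or $t_{k+n}/t_k\le Ct_{k-1}$. The latter implies $\rho_{k+n}\le C\rho_{k-1}^2$. The finitely many earlier steps affect only the constants. ∎

**Proof of Lemma 10.** Fix $\sigma<1$ larger than the spectral radius of $DG(p)$ on $E^s$. We seek orbits $b+z_j$ with $b\in\mathcal N$, with $\sup_j\sigma^{-j}\|z_j\|<\infty$, and with prescribed $E^s$-component $\zeta$ of $z_0$.

The equations $z_{j+1}=G(b+z_j)-b$ are analytic in $(b,\zeta,z)$ on this Banach space of sequences. Their linearization in $z$ at $(p,0,0)$ is invertible: solve forward on $E^s$, and backward from infinity on $T_p\mathcal N\oplus E^u$. The implicit function theorem gives an analytic solution $z(b,\zeta)$ with $z(b,0)=0$. The map $(b,\zeta)\mapsto b+z_0(b,\zeta)$ is an immersion at $(p,0)$, and its derivative there has range $T_p\mathcal N\oplus E^s$. Its local image is the required manifold $\mathcal W$. ∎
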